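# Minimax Rates for Rich-Observation Reinforcement Learning with Continuous Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RichCLD framework of Song, Wu, Foster and Krishnamurthy (2024), an agent controls a Lipschitz latent system through high-dimensional observations, given a class $\Phi$ that contains the true decoder. Let $d_S$ and $d_A$ be the dimensions of the latent state and action spaces, and let $d=d_S+d_A$. We show that for any fixed horizon $H\ge3$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy is
$$\widetilde\Theta\big(\varepsilon^{-(d+2)}+\varepsilon^{-(d_A+2)}\log|\Phi|\big).$$
The previous exponents were $2d+d_A+2$ without computational constraints and of order $d^2$ for an oracle-efficient algorithm. Our algorithm has sample complexity polynomial in $H$ and makes $\widetilde O(H^2)$ calls to a single-layer min-max oracle. Its analysis rests on a change-of-measure inequality showing that it suffices to explore the latent space at a resolution that does not depend on $\varepsilon$.

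## 1 Introduction

Many control problems have a small continuous state that the agent sees only through images or other rich signals. The agent needs a representation in order to explore, and needs exploratory data in order to learn the representation. A basic question is how many extra samples this circularity costs.

**The RichCLD framework.** Song et al. (2024) formalized this problem for latent dynamics that are Lipschitz in total variation. When the state is observed, the optimal sample complexity scales as $\varepsilon^{-(d+2)}$ (Sinclair et al., 2023). With rich observations, Song et al. obtained the exponent $2d+d_A+2$ using the inefficient algorithm GOLF.DBR, and an exponent quadratic in $d$ using their main algorithm, CRIEE. They left the minimax rate open. They also suggested that reaching $d+2$ would first require better bounds for tabular Block MDPs. We know of no later improvement of either exponent.

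> *What is the statistical price of rich observations under continuous latent dynamics, and does oracle efficiency raise it?*

### 1.1 Contributions

**(C1) Statistical complexity.** We prove upper and lower bounds that match in $\varepsilon$ and $|\Phi|$, up to powers of $\log(1/\varepsilon)$. The price of rich observations is an additive term $\varepsilon^{-(d_A+2)}\log|\Phi|$, whose exponent does not involve the state dimension.

**(C2) Change of measure.** We show that exploring at a constant resolution gives a bound of the form $\mathbb P^\pi(x_h\in E)\lesssim\mu_h(E)^{1/(d_A+2)}$ for every set $E$, apart from trajectories that pass through poorly explored cells. Here $\mu_h$ is the data distribution.

**(C3) End-to-end algorithm.** We attain the upper bound with an oracle-efficient algorithm built on a new representation learning objective. If this objective is replaced by the least-squares objective of CRIEE, the exponent is still only linear in $d_S$.

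| Result | Exponent of $1/\varepsilon$ | At $d_S=d_A=2$ | Optimization |
|---|---|---|---|
| CRIEE (Song et al., Thm. 4.2′) | $3d^2+4dd_A+5d+4d_A+2$ | 110 | one layer, min-max-min |
| GOLF.DBR (Song et al., Thm. 3.1) | $2d+d_A+2$ | 12 | all layers jointly |
| Theorem 4.2 | $(d_A+2)(d+2)/2$ | 12 | one layer, min-max-min |
| **Theorem 3.1** | $d+2$ | **6** | one layer, min-max |
| Lower bound (Theorem 3.2) | $d+2$ | 6 | unrestricted |

**Paper organization.** Section 2 gives the setting. Section 3 covers (C1) and (C2), Section 4 covers (C3), and Section 5 lists open problems. Related work and all proofs are in the appendix.

## 2 Problem Setting

**The RichCLD model.** An episode starts at a fixed observation $x_1\in\mathcal X$ and lasts $H$ steps. At step $h$ the latent state is $s_h=\phi_h^\star(x_h)\in\mathcal S$. The agent takes $a_h\in\mathcal A$ and receives $r_h=R_h(s_h,a_h)\in[0,1]$. Then $s_{h+1}\sim P_h^{\rm lat}(s_h,a_h)$, and $x_{h+1}$ is drawn from an emission distribution determined by $s_{h+1}$. Under every policy, $\sum_h r_h\le1$ almost surely. We write $J(\pi)$ for the expected total reward, $\pi^\star$ for an optimal policy, and $d_h^\pi$ for the law of $x_h$ under $\pi$.

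The spaces $\mathcal S$ and $\mathcal A$ are metric spaces, and $\mathcal S\times\mathcal A$ carries the sum metric $D$. For each $\eta\in(0,1]$ there are nets $\mathcal S_\eta$ and $\mathcal A_\eta$ of radius $\eta/2$, with sizes $S_\eta\le(2/\eta)^{d_S}$ and $A_\eta\le(2/\eta)^{d_A}$. We make the same two assumptions as Song et al.

**Assumption 2.1 (Lipschitz dynamics).** For all $h$ and all $z,z'\in\mathcal S\times\mathcal A$,
$$\|P_h^{\rm lat}(z)-P_h^{\rm lat}(z')\|_{\rm TV}\le D(z,z'),\qquad |R_h(z)-R_h(z')|\le D(z,z').$$

**Assumption 2.2 (Decoder realizability).** The learner is given a finite class $\Phi$ of maps $\mathcal X\to\mathcal S$ that contains every $\phi_h^\star$.

**Learning objective.** Using online episodes only, the learner must output $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\varepsilon$. Our upper bounds use only observed rewards. Our lower bound holds even if the reward function is known.

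**Additional notation.** Let $[s]_\eta$ and $[a]_\eta$ be the nearest net points, with ties broken in a fixed order. The *$\eta$-cells* of a decoder $\phi$ are the level sets of $x\mapsto[\phi(x)]_\eta$. For $f:\mathcal X\to[0,1]$, put
$$P_hf(x,a)=\mathbb E[f(x_{h+1})\mid x_h=x,a_h=a],\qquad M_hf(x)=\sup_aP_hf(x,a).$$
By Assumption 2.1, these are 1-Lipschitz functions of $(\phi_h^\star(x),a)$ and of $\phi_h^\star(x)$, respectively. We write $\lambda(f)=\int f\,d\lambda$, and all sets and functions are measurable. Constants $C,C_1,C_2$ depend only on $d_S$ and $d_A$. The notation $\widetilde O$ hides such constants and powers of $\log(2H/(\varepsilon\delta))$, but no dependence on $\Phi$.

## 3 Statistical Complexity for the RichCLD Framework

**Upper bound.** Our main result is the following.

**Theorem 3.1 (PAC upper bound).** Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-optimal policy. It uses
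$$\widetilde O\left(H^3\left[\Big(\frac H\varepsilon\Big)^{d+2}+\Big(\frac H\varepsilon\Big)^{d_A+2}\log|\Phi|\right]\right)$$
episodes and solves $\widetilde O(H^2)$ instances of the min-max problem (3).

When $d_A\ge1$, the horizon factor $H^{d+5}$ is also no larger than the factor $H^{2d+d_A+3}$ of GOLF.DBR.

**Lower bound.** Both terms are necessary.

**Theorem 3.2 (PAC lower bound).** Let $d_S,d_A\ge1$ be integers and let $H\ge3$. There are $c,\varepsilon_0>0$, depending only on the dimensions, with the following property. For every $\varepsilon\le\varepsilon_0$ and $N\ge1$, there is a class $\Phi$ of size $N$ such that any algorithm that returns an $\varepsilon$-optimal policy with probability at least $1/2$, on every instance satisfying Assumptions 2.1 and 2.2, needs at least
$$c\big(\varepsilon^{-(d+2)}+\varepsilon^{-(d_A+2)}\log N\big)$$
episodes.

**Change of measure from coarse exploration.** Fix the constants
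$$p=d_A+2,\qquad\Lambda=36p,\qquad\theta=(8p\Lambda^2)^{-4p},\qquad\Gamma=2\Lambda^2/\theta,$$
and the action distribution
$$\nu=(1-2^{-1/2})\sum_{k\ge0}2^{-k/2}\,\mathrm{Unif}(\mathcal A_{2^{-k}}).$$
Let $P_h^\nu$ be the kernel from $x_h$ to $x_{h+1}$ when $a_h\sim\nu$. We consider finite measures $\mu_1,\dots,\mu_H$ on $\mathcal X$ such that
$$\mu_1(\{x_1\})\ge1,\qquad\mu_hP_h^\nu\le2\mu_{h+1}.\tag{1}$$

Call a set $Z\subseteq\mathcal X$ *flat at layer $h$* if, for every 1-Lipschitz $f:\mathcal S\to[0,1]$, the function $M_h(f\circ\phi_{h+1}^\star)$ varies by at most $\theta/2$ on $Z$. For example, the $(\theta/8)$-cells of $\phi_h^\star$ are flat.

Given a policy $\pi$ and stopping probabilities $c_h:\mathcal X\to[0,1]$, define the *stopped occupancy measures*
$$\lambda_h(E)=\mathbb E^\pi\Big[\mathbf 1_E(x_h)\prod_{j<h}(1-c_j(x_j))\Big].$$

**Lemma 3.3 (Change of measure).** Assume (1). For each $h\le H-2$, let $\mathcal Z_h$ be a finite family of disjoint flat sets of positive $\mu_h$-measure, and suppose $c_h=1$ outside their union. Then there are $K_1,\dots,K_H\ge0$ such that $\lambda_h(E)\le K_h\mu_h(E)^{1/p}$ for all $h$ and all $E\subseteq\mathcal X$, and
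$$\sum_{h=1}^HK_h\le4\Lambda+2\Gamma\sum_{h\le H-2}\ \sum_{Z\in\mathcal Z_h}\frac{\lambda_h(Z)}{\mu_h(Z)^{1/p}}.\tag{2}$$

The lemma explains the rate. An error of size $\eta$ on a set of $\mu_h$-measure $\tau$ costs about $\eta\tau^{1/p}$ in value, so we can tolerate $\tau=(\varepsilon/\eta)^p$. Lemma 4.1 below achieves this with about
$$\frac{\eta^{-d_S}+\log|\Phi|}{\eta^{d_A+2}\,\tau}=\varepsilon^{-p}\big(\eta^{-d_S}+\log|\Phi|\big)$$
samples. This is within the claimed budget at every scale $\eta\ge\varepsilon$.

## 4 Efficient Algorithms for the RichCLD Framework

### 4.1 Representation Learning: DuelFit

A *regression task* consists of a layer $h$, a roll-in distribution $\rho$ for $x_h$, and a finite family of responses $y_f\in[0,1]$, $f\in\mathcal F$, computed from the rest of the episode. We require each mean $Q_f(x,a)=\mathbb E[y_f\mid x_h=x,a_h=a]$ to be a 2-Lipschitz function of $(\phi_h^\star(x),a)$.

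DuelFit fits a histogram for each decoder. It then compares decoders only where their predictions differ by much more than the discretization bias.

**Algorithm 1: DuelFit.** *Input: a regression task, a scale $\eta\in(0,1]$, and $\tau,\delta'\in(0,1)$.*

1. Set $\ell=\log(8S_\eta A_\eta|\mathcal F|/\delta')$ and $n=\lceil C(S_\eta\ell+\log|\Phi|)/(\eta^2\tau)\rceil$. Collect datasets $\mathcal D$ and $\mathcal D'$. Each has $n$ episodes with $x_h\sim\rho$ and $a_h=a$ for every $a\in\mathcal A_\eta$.
2. Let $\hat Q_{\phi,f}(x,a)$ be the average of $y_f$ over the samples in $\mathcal D$ that have action $[a]_\eta$ and lie in the same $\eta$-cell of $\phi$ as $x$. An empty average is $0$.
3. Given $(\phi,\phi',f)$, put $\Delta=\hat Q_{\phi,f}-\hat Q_{\phi',f}$, and let $a(x)$ be the first maximizer of $|\Delta(x,\cdot)|$ in $\mathcal A_\eta$. Define
$$w(x,a)=\operatorname{sign}(\Delta(x,a))\,\mathbf 1\{a=a(x),\ |\Delta(x,a)|>9\eta\},$$
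$$\mathsf{score}(\phi,\phi',f)=\frac1n\sum_{(x,a,y)\in\mathcal D'}\Big[w(x,a)\big(\hat Q_{\phi,f}(x,a)-y_f\big)-4\eta|w(x,a)|\Big].$$
4. Return $\hat\phi$ and the functions $\hat Q_f=\hat Q_{\hat\phi,f}$, where
$$\hat\phi\in\operatorname*{arg\,min}_{\phi\in\Phi}\ \max_{\phi'\in\Phi,\,f\in\mathcal F}\mathsf{score}(\phi,\phi',f).\tag{3}$$

**Lemma 4.1 (Guarantee for DuelFit).** Each $\hat Q_f(\cdot,a)$ is constant on the $\eta$-cells of $\hat\phi$. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies
$$\rho\Big(\sup_{a\in\mathcal A}|\hat Q_f(x,a)-Q_f(x,a)|>14\eta\Big)\le\tau.$$

### 4.2 Efficient Exploration: CoarseExplore

**Parameters.** Let $\alpha=2^{-L}$ be the largest power of $1/2$ that is at most $\varepsilon/(C_2H)$, where $C_2\ge2$ is fixed in Appendix C.2. Put
$$S_0=S_{\theta/8},\qquad\eta_{\rm r}=\frac{\theta}{112S_0},\qquad\beta=8\Gamma,\qquad T=HS_0(L+1)+1.$$
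Every estimation step uses fresh episodes and failure probability $\delta'=\delta/((T+1)H(L+3))$.

**Policy optimization.** We optimize policies backward in time, combining estimates from all scales. There are two objectives:

- For the reward $J$, the response at layer $h$ is $y=\min\{1,\sum_{j\ge h}r_j\}$.
- Given bonuses $b_h:\mathcal X\to[0,1]$, the exploration objective is $W(\pi)=\mathbb E^\pi[1-\prod_h(1-b_h(x_h))]$. The response at layer $h$ is $y=1-\prod_{j>h}(1-b_j(x_j))$.

For any fixed continuation policy, both responses have 2-Lipschitz means by Assumption 2.1.

**Algorithm 2: ScaleDP.** *Input: roll-in distributions $\rho_{1:H}$ and an objective.* For $h=H,\dots,1$:

1. For $k=1,\dots,L$, run DuelFit with roll-in $\rho_h$, the single response $y$ under the continuation $\hat\pi_{h+1:H}$, and
$$\eta_k=2^{-k},\qquad\tau_k=\frac1T\Big(\frac{\alpha}{114L\eta_k}\Big)^p.$$
Call the result $\hat Q_{h,k}$.
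2. Define $\hat\pi_h(x)$ as follows. Start with the actions in $\mathcal A_\alpha$. For $k=1,\dots,L$, discard the actions whose value under $\hat Q_{h,k}(x,\cdot)$ is more than $28\eta_k$ below the best remaining value. Take the first survivor.

**Algorithm 3: CoarseExplore.** Start with any policy $\pi^0$. For $t=1,\dots,T$:

1. *Roll-in.* Let $\rho_1^t$ be the point mass at $x_1$, and let
$$\rho_{h+1}^t=\frac1{2t}\sum_{i=0}^{t-1}d_{h+1}^{\pi^i}+\frac12\rho_h^tP_h^\nu.$$
To sample from it, follow a random earlier policy and switch to $\nu$ at a random step.
2. *Representation.* For each $h\le H-2$, run DuelFit with roll-in $\rho_h^t$, scale $\eta_{\rm r}$, $\tau=\alpha^p/(TS_0)$, and the responses
$$\mathbf 1\{[\phi(x_{h+1})]_{\theta/8}=i\},\qquad\phi\in\Phi,\ i\in\mathcal S_{\theta/8}.$$
Call the $\eta_{\rm r}$-cells of the resulting decoder the *learned cells*.
3. *Bonus.* For each $h\le H-2$, draw $\lceil CT\alpha^{-p}\log(2S_{\eta_{\rm r}}/\delta')\rceil$ samples from $\rho_h^t$. For a learned cell $Z$, let $\hat\mu_h(Z)$ be $t$ times its empirical frequency, and set
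$$b_h(x)=\min\{1,\ \beta\alpha\,\hat\mu_h(Z)^{-1/p}\}\qquad(x\in Z).$$
Set $b_h=0$ for $h>H-2$. Let $W_t$ be the corresponding exploration objective.
4. *Policy.* Obtain $\pi^t$ by running ScaleDP with $\rho^t_{1:H}$ and $W_t$. Estimate $W_t(\pi^t)$ to accuracy $\alpha$ by Monte Carlo.

Let $\hat t$ be the round with the smallest estimate. Return the output of ScaleDP with $\rho^{\hat t}_{1:H}$ and objective $J$.

**Computation.** We count evaluating a decoder, rounding to a net, and sampling from $\nu$ as unit-cost operations. For fixed dimensions, all work outside (3) is polynomial in $H$, $1/\varepsilon$ and $\log(|\Phi|/\delta)$. Solving (3) by enumeration takes $O(|\Phi|^3)$ score evaluations.

Like the BCRL.C objective used by CRIEE, problem (3) is a game over decoders at a single layer. It uses a different loss, however, and we do not claim a reduction between the two. The next result keeps the BCRL.C loss.

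**Theorem 4.2 (Guarantee with least squares).** Replace DuelFit by the min-max-min least-squares procedure of Appendix C.3. With probability at least $1-\delta$, Algorithm 3 then returns an $\varepsilon$-optimal policy using
$$\widetilde O\big(H^2[X^{(d+2)/2}+X\log|\Phi|]\big)$$
episodes, where $X=H(H/\varepsilon)^{d_A+2}$.

**Analysis and technical challenges.** The learned cells change from round to round and need not resemble the true cells, so their counts cannot measure progress. We therefore apply Lemma 3.3 twice. With the learned cells, it shows that a small value of $W_t(\pi^t)$ certifies the roll-in distributions. With the true cells, it shows that this value is small unless $\pi^t$ doubles the accumulated mass of some true cell, which can happen only $\widetilde O(H)$ times.

## 5 Discussion

Our results determine the dependence on $\varepsilon$ and $|\Phi|$ in the RichCLD framework up to powers of $\log(1/\varepsilon)$. Several questions remain.

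- **Horizon and constants.** We do not show that the dependence on $H$ is optimal. Our constants have size $\exp(\mathrm{poly}(d))$ and are far too large for practical use.
- **Tabular Block MDPs.** A Block MDP with $S$ states has $d_S=\log_2S$ in this framework, so our constants are superpolynomial in $S$. We bypass the tabular gap raised by Song et al. and do not close it.
- **Oracles.** Can least-squares oracles alone attain the exponent $d+2$?
- **Weaker continuity.** Lemma 3.3 relies on total variation. We do not address Wasserstein-Lipschitz dynamics.

## Appendix A Additional Related Work

**Reinforcement learning with rich observations.** Amortila et al. (2024b) treat general latent dynamics under pushforward coverability, a density-ratio bound that is not assumed here. Huang and Cheng (2026) obtain near-optimal rates for low-rank MDPs with finitely many actions. They need a realizable class of full transition kernels, which a decoder class does not supply. Our objective $W$, the probability of incurring at least one bonus event, has the same form as their marking probability.

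**Change of measure.** Bennett et al. (2024) bound the supremum of a smooth nonnegative function of the action by a power of its mean. Inequality (4) below is a metric-space version of their Lipschitz case. We apply it to level sets, so that the exponent does not deteriorate when steps are composed. We then obtain a contraction that prevents the constant from growing exponentially in $H$. Related ways of quantifying distribution shift include transfer exponents (Hanneke and Kpotufe, 2019) and $L_p$ coverage (Amortila et al., 2024c).

**Algorithmic ingredients.** DuelFit combines Scheffé-type selection (Devroye and Lugosi, 2001) with the disagreement filter of Amortila et al. (2024a). Learning a decoder against next-step discriminators is due to Modi et al. (2021). Bonuses on learned representations appear in Zhang et al. (2022) and in CRIEE. ScaleDP is PSDP (Bagnell et al., 2003; Misra et al., 2020) with stagewise action elimination as in Auer (2002). The growing policy cover follows Agarwal et al. (2020). Stopped occupancy measures are a soft form of the truncation arguments of Mhammedi et al. (2023) and Golowich et al. (2023).

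## Appendix B Proofs from Section 3

Theorem 3.1 is proved in Appendix C.2, after the guarantee for DuelFit.

### B.1 Proof of Lemma 3.3

Put $q_0=d_A+3/2$ and $q=d_A+7/4$, so that $q_0<q<p$.

**Lemma B.1.** Under (1), every $f:\mathcal X\to[0,1]$ satisfies $\|M_hf\|_{L_q(\mu_h)}\le\Lambda\|f\|_{L_q(\mu_{h+1})}$.

**Proof.** Fix $x$, $a$ and $E$, and suppose $g=P_h\mathbf 1_E(x,a)>0$. Choose $\eta=2^{-k}\in(g/2,g]$. The action $a'=[a]_\eta$ is within $g/2$ of $a$, so $P_h\mathbf 1_E(x,a')\ge g/2$. Also $\nu(\{a'\})\ge\frac14\eta^{1/2}(\eta/2)^{d_A}$. Therefore
$$P_h^\nu(E\mid x)\ge\frac g8\Big(\frac g2\Big)^{1/2}\Big(\frac g4\Big)^{d_A}=2^{-1/2}\Big(\frac g4\Big)^{q_0}\ge\Big(\frac g6\Big)^{q_0}.$$
So for all $x$, $a$ and $E$,
$$P_h\mathbf 1_E(x,a)\le6\,P_h^\nu(E\mid x)^{1/q_0}.\tag{4}$$
Let $\sigma=(P_h^\nu f^q(x))^{1/q}$. Applying (4) and Markov's inequality to the sets $\{f>z\}$ gives
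$$P_hf(x,a)\le\sigma+6\int_\sigma^\infty(\sigma/z)^{q/q_0}dz=(1+24q_0)\sigma\le24p\,\sigma.$$
Take the supremum over $a$, raise to the power $q$, and integrate against $\mu_h$. By (1), the result is at most $2(24p)^q\mu_{h+1}(f^q)$. Finally, $2^{1/q}\le3/2$. ∎

**Proof of Lemma 3.3.** Let $I_h$ denote the inner sum in (2), and define
$$K_1=1,\qquad K_2=\Lambda,\qquad K_{h+2}=\tfrac12K_h+\Gamma I_h.$$
Summing gives $\sum_hK_h\le1+\Lambda+\frac12\sum_hK_h+\Gamma\sum_hI_h$, which implies (2).

We prove the bound on $\lambda_h(E)$ by induction. For $h=1$ it follows from $\mu_1(\{x_1\})\ge1$. For $h=2$, Lemma B.1 gives
$$\lambda_2(E)^p\le(M_1\mathbf 1_E(x_1))^q\le\Lambda^q\mu_2(E)\le\Lambda^p\mu_2(E).$$

Suppose the bound holds at layer $h\le H-2$. Fix $E$, and put $m=\mu_{h+2}(E)$ and $u=M_hM_{h+1}\mathbf 1_E$. Two applications of Lemma B.1 and Markov's inequality give
$$\mu_h(u>z)\le(\Lambda^2/z)^qm\qquad(z>0).\tag{5}$$
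Since $u\le1$ and $c_h=1$ outside the sets in $\mathcal Z_h$,
$$\lambda_{h+2}(E)\le\lambda_h\big((1-c_h)u\big)\le\lambda_h(\min\{u,\theta\})+\sum_{Z\in\mathcal Z_h:\ \sup_Zu>\theta}\lambda_h(Z).$$

For the first term, use the induction hypothesis, (5), and $1-q/p=1/(4p)$:
$$\int_0^\theta\lambda_h(u>z)\,dz\le K_h\Lambda^2m^{1/p}\int_0^\theta z^{-q/p}dz=4p\Lambda^2\theta^{1/(4p)}K_hm^{1/p}=\tfrac12K_hm^{1/p}.$$

For the second term, note that $M_{h+1}\mathbf 1_E=f\circ\phi_{h+1}^\star$ for a 1-Lipschitz $f:\mathcal S\to[0,1]$. By flatness, each $Z$ in the sum lies inside $\{u>\theta/2\}$. Then (5) gives $\mu_h(Z)\le\Gamma^qm\le\Gamma^pm$, that is, $1\le\Gamma m^{1/p}\mu_h(Z)^{-1/p}$. The second term is therefore at most $\Gamma I_hm^{1/p}$, which completes the induction. ∎

### B.2 Proof of Theorem 3.2

**Construction.** It suffices to treat $H=3$, since we can append uninformative layers with zero reward. Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, each with the sup norm. Let $\mathcal X=\mathcal S\sqcup\{\pm1\}^N$. For $j\in[N]$, the decoder $\phi_j$ is the identity on $\mathcal S$. It maps $x\in\{\pm1\}^N$ to $\frac12\mathbf 1$ if $x(j)=1$, and to $\mathbf 0$ otherwise. Unless stated otherwise, a latent state emits itself.

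We start at $x_1=\mathbf 0$, and the law of $s_2$ does not depend on $(s_1,a_1)$. Next, $s_3=\mathbf 1$ with probability $\frac12+u(s_2,a_2)$, and $s_3=\mathbf 0$ otherwise. The only reward is $R_3(s,a)=(s(1)-\frac12)_+$. As a function of the observation it is the same for every decoder, so revealing it gives no information. Assumption 2.1 holds whenever $u$ is 1-Lipschitz, and $J(\pi)=\frac14+\frac12\mathbb E^\pi u$.

Put $\gamma=8\varepsilon\le1/4$, $k=\lfloor1/(2\gamma)\rfloor$, $S=k^{d_S}$ and $A=k^{d_A}$. By taking $\varepsilon_0$ small, we may assume $A$ exceeds any given absolute constant. Choose $2\gamma$-separated points $s^1,\dots,s^S$ and $a^1,\dots,a^A$, and let $\psi_i(a)=(\gamma-\|a-a^i\|)_+$. For the output policy, define
$$v_i(x)=\mathbb E[\psi_i(a_2)\mid x_2=x]/\gamma,\qquad\text{so that}\qquad\sum_iv_i\le1.$$
An $\varepsilon$-optimal policy has $\mathbb Eu$ within $\gamma/4$ of the optimum. Suppose the algorithm uses $n\ge1$ episodes.

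**The first term.** This is the usual contextual bandit construction (see Slivkins, 2014). Let $s_2$ be uniform on $\{s^l\}$. Draw $i_1,\dots,i_S$ independently and uniformly from $[A]$, and set
$$u(s,a)=\max_l\big(\gamma-\|s-s^l\|-\|a-a^{i_l}\|\big)_+.$$
Success requires $\frac1S\sum_lv_{i_l}(s^l)\ge3/4$.

Fix $l$ and all indices other than $i_l$. Let $\mathbb P_i$ be the law of the interaction when $i_l=i$, and let $\mathbb P_0$ be the law when the $l$-th bump is removed. Let $n_{l,i}$ count the episodes with $s_2=s^l$ and $\psi_i(a_2)>0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\gamma^2\mathbb E_0n_{l,i}$, and $\sum_i\mathbb E_0n_{l,i}\le n/S$. By the Pinsker and Jensen inequalities,
$$\frac1A\sum_i\mathbb E_iv_i(s^l)\le\frac1A+\sqrt{\frac{2\gamma^2n}{SA}}.$$
If $n\le SA/(128\gamma^2)$, this is at most $1/4$. Markov's inequality then bounds the average success probability by $1/3$. Hence $n>SA/(128\gamma^2)$.

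**The second term.** If $N<A^2$, then $\log N\le2d_AS$ and the first bound suffices. So assume $N\ge A^2$, and suppose $n\le A\log N/(128\gamma^2)$.

In instance $(i,j)$, the state $s_2$ is uniform on $\{\mathbf 0,\frac12\mathbf 1\}$. It emits a uniform point of the half of $\{\pm1\}^N$ that $\phi_j$ maps to it, so $x_2$ is uniform on the cube. Set
$$u(s,a)=\min\{1,4s(1)-1\}\,\psi_i(a).$$
This function is 1-Lipschitz, and $u(s_2,a)=x_2(j)\psi_i(a)$. The optimal value of $\mathbb Eu$ is $\gamma/2$. Success therefore requires the event
$$F_j=\big\{\mathbb E_x[x(j)v_i(x)]\ge1/4\big\}.$$
By Bessel's inequality, at most 16 of the events $F_1,\dots,F_N$ occur at once.

Now let $\mathbb P_0$ be the law when $u=0$ and $x_2$ is uniform on the cube. Let $n_i$ count the episodes with $\psi_i(a_2)>0$. Fix $i$ with $\mathbb E_0n_i\le n/A$, and put $m=\lceil8n/A\rceil$. Then $\mathbb P_0(n_i\ge m)\le1/8$.

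Let $(x^t,a^t)$ be the second observation and action in episode $t$, and let $y^t=\pm1$ record whether $s_3=\mathbf 1$. Let $\xi_{j,t}$ be the likelihood ratio of instance $(i,j)$ to $\mathbb P_0$ after $t$ episodes, frozen once the count reaches $m$. Until then, episode $t$ multiplies it by $1+2y^tx^t(j)\psi_i(a^t)$.

Under $\mathbb P_0$, given the past and $(x^t,a^t)$, this factor has mean 1 and second moment at most $1+4\gamma^2$. It equals 1 unless the count increases. Hence $\xi_{j,t}^2$, divided by $1+4\gamma^2$ raised to the frozen count, is a supermartingale. It follows that
$$\mathbb E_0\xi_{j,t}^2\le(1+4\gamma^2)^m\le2N^{1/4}.$$
The average $\bar\xi_t=\frac1N\sum_j\xi_{j,t}$ is a martingale. The coordinates of $x^t$ are independent signs that are independent of the past, so
$$\mathbb E_0(\bar\xi_n-1)^2\le\sum_{t=1}^n\frac{4\gamma^2}{N^2}\sum_j\mathbb E_0\xi_{j,t-1}^2\le8\gamma^2nN^{-3/4}\le N^{-1/4}\log N.$$
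By Cauchy–Schwarz, the success probability averaged over $j$ is at most
$$\mathbb E_0\big[\bar\xi_n\mathbf 1\{n_i\ge m\}\big]+\frac1N\sum_j\mathbb E_0[\xi_{j,n}\mathbf 1_{F_j}]\le\frac18+\sqrt{N^{-1/4}\log N}+\sqrt{32N^{-3/4}}.$$
This is below $1/2$, because $N\ge A^2$ is large. Hence $n>A\log N/(128\gamma^2)$. Averaging the two lower bounds proves the theorem. ∎

## Appendix C Proofs from Section 4

### C.1 Proof of Lemma 4.1

Write $\phi^\star=\phi_h^\star$ and $\tau_0=\tau/5$. The first claim holds by construction.

**The true decoder.** Define
$$e(x)=\Big(\max_{f\in\mathcal F,\,a\in\mathcal A_\eta}|\hat Q_{\phi^\star,f}(x,a)-Q_f(x,a)|-3\eta\Big)_+.$$
Consider the $\eta$-cells $B$ of $\phi^\star$ with $n\rho(B)\ge8\ell$. By the Chernoff and Hoeffding inequalities, with probability at least $1-\delta'/2$, the following two statements hold for all such $B$, all $a\in\mathcal A_\eta$ and all $f$:

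- The dataset $\mathcal D$ has at least $n\rho(B)/2$ samples in $B$ with action $a$.
- The average of $y_f-Q_f$ over these samples has absolute value at most $\sqrt{\ell/(n\rho(B))}$.

Since $Q_f(\cdot,a)$ varies by at most $2\eta$ on $B$, the error on $B$ is at most
$$2\eta+\sqrt{\frac{8\ell}{n\rho(B)}}\le3\eta+\frac{2\ell}{n\eta\rho(B)}.$$
The same bound holds trivially when $0<n\rho(B)<8\ell$. Summing over cells gives $\rho(e)\le2S_\eta\ell/(n\eta)\le\eta\tau_0$.

**Concentration of the scores.** Condition on $\mathcal D$. For a triple $(\phi,\phi',f)$, let $m=\rho(|\Delta(x,a(x))|>9\eta)$. The score has expectation
$$\overline{\mathsf{score}}=\mathbb E_{x\sim\rho}\sum_{a\in\mathcal A_\eta}\big[w(\hat Q_{\phi,f}-Q_f)-4\eta|w|\big](x,a).$$
It is a sum of independent terms bounded by $5|w|/n$. For each $x$, at most one action has $w\ne0$, so the variance is at most $25m/n$. By Bernstein's inequality, AM–GM and a union bound, with probability at least $1-\delta'/2$ all triples satisfy
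$$|\mathsf{score}-\overline{\mathsf{score}}|\le\eta m+O\Big(\frac{\ell+\log|\Phi|}{n\eta}\Big)\le\eta m+\eta\tau_0.$$

**Comparison.** For a triple $(\phi^\star,\phi',f)$, we have $\overline{\mathsf{score}}\le(3-4)\eta m+\rho(e)$. Its score is thus at most $2\eta\tau_0$, and so is the optimal value of (3).

For the triple $(\hat\phi,\phi^\star,f)$, we have $\overline{\mathsf{score}}\ge(9-3-4)\eta m-\rho(e)$. Its score is thus at least $\eta m-2\eta\tau_0$, which forces $m\le4\tau_0$.

Markov's inequality gives $\rho(e>\eta)\le\tau_0$. Outside a set of measure $5\tau_0$, the error of $\hat Q_f$ on $\mathcal A_\eta$ is therefore at most $9\eta+4\eta$. Rounding an arbitrary action adds at most $\eta$. ∎

### C.2 Proof of Theorem 3.1

**Preliminaries.** The inputs of each estimation step are determined before its episodes are drawn, and there are at most $(T+1)H(L+3)$ steps. With probability at least $1-\delta$ they all succeed, and we work on this event.

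Fix a round $t$ and put $\mu_h=t\rho_h^t$. These measures satisfy (1), as well as
$$\mu_h\ge\frac12\sum_{i<t}d_h^{\pi^i}.\tag{6}$$
Success of the bonus step, which follows from Bernstein's inequality, means that every learned cell satisfies
$$\tfrac12\mu_h(Z)-\alpha^p\le\hat\mu_h(Z)\le2\mu_h(Z)+\alpha^p.\tag{7}$$

**Lemma C.1 (Learned cells are nearly flat).** For each $h\le H-2$, there is a set $G_h$ with $\mu_h(G_h^c)\le\alpha^p$ such that $Z\cap G_h$ is flat for every learned cell $Z$.

**Proof.** Consider the $S_0$ responses associated with $\phi_{h+1}^\star$, and call their estimates $\hat Q_i$, $i\in\mathcal S_{\theta/8}$. Let $G_h$ be the set on which all of them have error at most $14\eta_{\rm r}$ for all actions. Lemma 4.1 gives $\mu_h(G_h^c)\le\alpha^p$.

For 1-Lipschitz $f:\mathcal S\to[0,1]$ and $x\in G_h$,
$$\Big|P_h(f\circ\phi_{h+1}^\star)(x,a)-\sum_if(i)\hat Q_i(x,a)\Big|\le\frac\theta8+14\eta_{\rm r}S_0=\frac\theta4.$$
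The sum depends on $x$ only through its learned cell. Taking suprema over $a$ proves flatness. ∎

In a run of ScaleDP with roll-in $\rho^t_{1:H}$, let $Q_h$ be the mean response at layer $h$, and put $\mathrm{gap}_h(x)=\sup_aQ_h(x,a)-Q_h(x,\hat\pi_h(x))$.

**Lemma C.2 (Error of ScaleDP).** Let $\lambda$ be a measure of mass at most 1 with $\lambda(E)\le K\mu_h(E)^{1/p}$ for all $E$. Then $\lambda(\mathrm{gap}_h)\le(57+K)\alpha$.

**Proof.** Let $E_k$ be the set on which $\hat Q_{h,k}$ has error above $14\eta_k$ for some action. Suppose $x\notin E_1\cup\dots\cup E_k$. A best action in $\mathcal A_\alpha$ then survives the first $k$ stages, and every survivor has value within $56\eta_k$ of it. That action is itself within $\alpha$ of the supremum. So $\mathrm{gap}_h(x)\le57\eta_k$.

Considering the first $k$ with $x\in E_k$, and using $\mathrm{gap}_h\le1$ if $k=1$, we get
$$\mathrm{gap}_h\le57\alpha+\sum_{k=1}^L114\eta_k\mathbf 1_{E_k}.$$
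Finally, $\lambda(E_k)\le K(T\tau_k)^{1/p}=K\alpha/(114L\eta_k)$. ∎

**Lemma C.3 (A small exploration value certifies the roll-in).** For $t=\hat t$, the returned policy satisfies
$$J(\pi^\star)-J(\hat\pi)\le4W_t(\pi^t)+(285H+24\Lambda)\alpha.$$

**Proof.** Put $G_h=\mathcal X$ for $h>H-2$, and let $c_h=\max\{b_h,\mathbf 1_{G_h^c}\}$. Let $\lambda_h$ be the stopped occupancy measures of $\pi^\star$, and put $\overline W=\sum_h\lambda_h(b_h)$.

*Step 1: change of measure.* Let $\mathcal Z_h$ consist of the sets $Z\cap G_h$, where $Z$ is a learned cell on which $b_h<1$. They are flat by Lemma C.1, and $c_h=1$ outside their union. For such a cell, $\hat\mu_h(Z)>(\beta\alpha)^p\ge9\alpha^p$. By (7),
$$\mu_h(Z\cap G_h)\ge\tfrac12(\hat\mu_h(Z)-\alpha^p)-\alpha^p\ge\tfrac13\hat\mu_h(Z).$$
Thus $\mu_h(Z\cap G_h)^{-1/p}\le2b_h/(\beta\alpha)$ on $Z$. Since $\beta=8\Gamma$, Lemma 3.3 gives constants $K_h$ with
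$$\kappa:=\alpha\sum_hK_h\le4\Lambda\alpha+\tfrac12\overline W.\tag{8}$$
By Lemma C.2, both runs of ScaleDP with this roll-in satisfy $\sum_h\lambda_h(\mathrm{gap}_h)\le57H\alpha+\kappa$.

*Step 2: the exploration run.* Let $V_h(x)=b_h(x)+(1-b_h(x))Q_h(x,\pi_h^t(x))$ and $V_{H+1}=0$. Then $Q_h=P_hV_{h+1}$ and $V_1(x_1)=W_t(\pi^t)$. Since $Q_h\ge0$ and $c_h\ge b_h$,
$$V_h(x)\ge b_h(x)+(1-c_h(x))\,\mathbb E_{a\sim\pi_h^\star(x)}Q_h(x,a)-\mathrm{gap}_h(x).$$
Integrating gives $\lambda_h(V_h)\ge\lambda_h(b_h)+\lambda_{h+1}(V_{h+1})-\lambda_h(\mathrm{gap}_h)$. Summing over $h$ gives $W_t(\pi^t)\ge\overline W-57H\alpha-\kappa$. Together with (8), this yields
$$\overline W\le2W_t(\pi^t)+114H\alpha+8\Lambda\alpha.\tag{9}$$

*Step 3: the reward run.* Now let $V_h(x)=Q_h(x,\hat\pi_h(x))$ and $V_{H+1}=0$, so that $V_1(x_1)=J(\hat\pi)$. The clipping of the response is almost surely inactive when we follow $\pi^\star$ and then switch to $\hat\pi$. Hence $Q_h(x_h,a_h)=r_h+P_hV_{h+1}(x_h,a_h)$ almost surely under $\pi^\star$. As in Step 2,
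$$\lambda_h(V_h)\ge\mathbb E^{\pi^\star}\Big[r_h\prod_{j\le h}(1-c_j(x_j))\Big]+\lambda_{h+1}(V_{h+1})-\lambda_h(\mathrm{gap}_h).$$
Rewards are nonnegative and sum to at most 1. The reward lost by stopping is therefore at most the probability of stopping, which is
$$\sum_h\lambda_h(c_h)\le\overline W+\sum_h\lambda_h(G_h^c)\le\overline W+\kappa.$$
Summing over $h$ and using (8), we obtain
$$J(\pi^\star)-J(\hat\pi)\le\overline W+2\kappa+57H\alpha\le2\overline W+8\Lambda\alpha+57H\alpha.$$
Substituting (9) completes the proof. ∎

**Lemma C.4 (Some round has a small exploration value).** There is a round $t\le T$ with $W_t(\pi^t)\le C_1H\alpha$.

**Proof.** For a $(\theta/8)$-cell $B$ of $\phi_h^\star$, put $m_h^t(B)=\sum_{i<t}d_h^{\pi^i}(B)$. Say that round $t$ *charges* $(h,B)$ if
$$d_h^{\pi^t}(B)>\max\{\alpha,\ m_h^t(B)\}.$$
After $j$ charges, the accumulated mass exceeds $2^{j-1}\alpha$. Once it exceeds 1, no further charge is possible. Each pair is thus charged at most $L+1$ times. Since $T>HS_0(L+1)$, some round $t$ charges no pair. Fix that round.

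Call $B$ *light* if $d_h^{\pi^t}(B)\le\alpha$. Let $c_h$ be the indicator of the union of the light cells, and let $\lambda_h$ be the stopped occupancy measures of $\pi^t$. Let $\mathcal Z_h$ consist of the other cells, which are flat. By (6), each $B\in\mathcal Z_h$ has $\mu_h(B)\ge\frac12d_h^{\pi^t}(B)$. Since $\lambda_h\le d_h^{\pi^t}$, it follows that $\lambda_h(B)\mu_h(B)^{-1/p}\le2$. Lemma 3.3 now gives constants with
$$\sum_hK_h\le4\Lambda+4\Gamma S_0H.$$

On a learned cell $Z$, inequality (7) gives
$$b_h\,\mu_h(Z)^{1/p}\le2b_h\big(\hat\mu_h(Z)^{1/p}+\alpha\big)\le2(\beta+1)\alpha.$$
There are at most $S_{\eta_{\rm r}}$ learned cells per layer, so $\lambda_h(b_h)\le2(\beta+1)S_{\eta_{\rm r}}K_h\alpha$. The probability of ever visiting a light cell is at most $HS_0\alpha$. Therefore
$$W_t(\pi^t)\le HS_0\alpha+\sum_h\lambda_h(b_h)\le C_1H\alpha.\qquad∎$$

**Accuracy.** Lemma C.4 and the choice of $\hat t$ give $W_{\hat t}(\pi^{\hat t})\le(C_1H+2)\alpha$. Take $C_2=4C_1+293+24\Lambda$. Lemma C.3 then gives $J(\pi^\star)-J(\hat\pi)\le C_2H\alpha\le\varepsilon$.

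**Sample complexity.** Fix a round and a layer. The scale $\eta_{\rm r}$ is a constant and $|\mathcal F|\le S_0|\Phi|$, so the representation and bonus steps use $\widetilde O(T\alpha^{-p}(1+\log|\Phi|))$ episodes. Since $A_\eta\eta^{-2}\le C\eta^{-p}$, the call at scale $\eta_k$ in ScaleDP uses
$$\widetilde O\Big(\frac{A_{\eta_k}(S_{\eta_k}+\log|\Phi|)}{\eta_k^2\tau_k}\Big)=\widetilde O\big(T\alpha^{-p}(\alpha^{-d_S}+\log|\Phi|)\big)$$
episodes. Each Monte Carlo estimate uses $\widetilde O(\alpha^{-2})$ episodes. There are $O(THL)$ calls in total, and $T=\widetilde O(H)$. This gives $\widetilde O(H^2)$ calls and
$$\widetilde O\big(H^3(\alpha^{-(d+2)}+\alpha^{-(d_A+2)}\log|\Phi|)\big)$$
episodes. Since $\alpha>\varepsilon/(2C_2H)$, the theorem follows. ∎

### C.3 Proof of Theorem 4.2

Appendix C.2 uses DuelFit only through the conclusion of Lemma 4.1. We obtain the same conclusion by least squares.

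Given a regression task, put $\gamma^2=\eta^2\tau/(14A_\eta)$. Let $\mathcal G$ be a sup-norm $\gamma$-net of the 2-Lipschitz functions $\mathcal S\times\mathcal A\to[0,1]$, chosen inside that class. Rounding function values on a net of the domain shows that we can take $\log|\mathcal G|\le C\gamma^{-d}\log(2/\gamma)$.

Collect $n=\lceil C\gamma^{-2}\log(2|\Phi||\mathcal G||\mathcal F|/\delta')\rceil$ samples with $x\sim\rho$ and $a\sim\mathrm{Unif}(\mathcal A_\eta)$. Let $\hat\ell(\phi,g,f)$ be the sample mean of $(g(\phi(x),a)-y_f)^2$. Solve the BCRL.C problem with heads $\mathcal G$:
$$\hat\phi\in\operatorname*{arg\,min}_{\phi\in\Phi}\ \max_{f\in\mathcal F}\Big\{\min_{g\in\mathcal G}\hat\ell(\phi,g,f)-\min_{\phi'\in\Phi,\,g'\in\mathcal G}\hat\ell(\phi',g',f)\Big\}.$$
Let $\hat g_f$ minimize $\hat\ell(\hat\phi,\cdot,f)$, and return $\hat Q_f(x,a)=\hat g_f([\hat\phi(x)]_\eta,[a]_\eta)$.

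Let $\mathcal R(\phi,g,f)$ be the mean squared distance from $g(\phi(x),a)$ to $Q_f(x,a)$. Let $\widehat{\mathcal R}$ be $\hat\ell$ minus the empirical loss of $Q_f$. By Bernstein's inequality, with probability at least $1-\delta'$, all triples satisfy
$$\tfrac12\mathcal R-\gamma^2\le\widehat{\mathcal R}\le\tfrac32\mathcal R+\gamma^2.$$
For each $f$, some $g$ has $\mathcal R(\phi_h^\star,g,f)\le\gamma^2$. So both $\min_g\widehat{\mathcal R}(\phi_h^\star,g,f)$ and $\min_{\phi',g'}\widehat{\mathcal R}(\phi',g',f)$ lie in $[-\gamma^2,\frac52\gamma^2]$. The optimal objective value is then at most $\frac72\gamma^2$. It follows that $\widehat{\mathcal R}(\hat\phi,\hat g_f,f)\le6\gamma^2$, and hence $\mathcal R(\hat\phi,\hat g_f,f)\le14\gamma^2$.

By Markov's inequality, the largest error of $\hat g_f(\hat\phi(x),\cdot)$ over $\mathcal A_\eta$ exceeds $\eta$ with $\rho$-probability at most $14A_\eta\gamma^2/\eta^2=\tau$. Rounding the state and the action adds at most $2\eta$. This gives the conclusion of Lemma 4.1.

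Every call made by Algorithm 3 has $\gamma^{-2}=\widetilde O(T\alpha^{-p})=\widetilde O(X)$. Each of the $\widetilde O(H^2)$ calls therefore uses $\widetilde O(X^{(d+2)/2}+X\log|\Phi|)$ episodes. The bonus and Monte Carlo steps use $\widetilde O(H^2X)$ episodes in total. ∎
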